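# ACCUMULATION OF CONJUGATE POINTS IN THE OPTIMAL CONTROL OF FIRST ORDER SYSTEMS WITH TWO FAMILIES OF CHARACTERISTICS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the second variation of a control problem for $x_s=f$, $y_t=g$ at a smooth interior stationary control satisfying the strict Legendre condition. Each characteristic carries its own second variation. Suppose that, as the rectangle is lengthened, these first lose positivity on a single interior horizontal characteristic, in a nondegenerate way. An explicit number $\kappa$, computed along that line, then governs the Morse index of the whole problem. If $\kappa\le 1/4$, the index stays bounded. If $\kappa>1/4$, it equals $\pi^{-1}\sqrt{\kappa-1/4}\,\log(1/\varepsilon)+O(1)$ at distance $\varepsilon$ before the critical length. In the latter case, under a controllability assumption, conjugate points accumulate geometrically and new stationary controls bifurcate from each of them. This happens for polynomial data and survives small perturbations of the coefficients. We also obtain a necessary condition for optimality containing Hardy's constant $1/4$.

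## 1. Introduction

This paper concerns the first order systems from reactor theory for which Kazemi [10] developed a conditional gradient method. The accumulation points of that method satisfy a first order necessary condition, but they need not be minima. We ask how many independent directions of descent such a control can have, and how this number changes as the reactor is made longer.

For ordinary differential equations with the strict Legendre condition the answer is classical. The Morse index is finite and, under a normality assumption, it counts the conjugate points, which cannot accumulate (cf. [1], [2]). Elliptic problems behave in the same way [13]. In the present system every characteristic carries a control problem of its own, and the variational maximum principle of Srochko [15] (see also [6]) requires an optimal control to solve these problems. We show that infinitely many conjugate points can occur while all of them still have positive definite second variation. In the nondegenerate case we find exactly when this happens, and we count the conjugate points with bounded error.

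The counting law has the form of the Efimov effect for three quantum particles [7], [14], which is also known for certain model operators with partial integrals [4]. The threshold $1/4$ is that of Kneser's oscillation test. It is familiar in one-dimensional problems whose Legendre coefficient *vanishes* at a point, and the closest earlier work is that of Morse and Leighton [12] and of Agrachev and Beschastnyi [3] on such problems. Here the Legendre matrix is positive definite everywhere, and the rest of the second variation is not compact. Our proofs use the algebra of partial integral operators (cf. [5]), Smale's monotonicity argument [13], and variations of the kind introduced by Kelley [11] and Goh [9] for singular controls. I know of no earlier study of the accumulation of conjugate points for this system.

Section 2 fixes the setting. Section 3 contains an index theorem and a bifurcation theorem. Section 4 evaluates the second variation near a characteristic and derives the necessary condition. Section 5 reduces the index to a scalar problem, and Section 6 gives the counting law and an example.

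## 2. Problem statement

On $G:=[0,1]^2$ consider

$$x_s=f(s,t,x,y,u),\quad y_t=g(s,t,x,y,u),\quad x(0,t)=\varphi(t),\quad y(s,0)=\psi(s), \tag{2.1}$$

where $x\in\mathbb R^{n_1}$, $y\in\mathbb R^{n_2}$, and $u$ takes values in a compact convex set $U\subset\mathbb R^m$. The cost to be minimized is

$$J(u):=\int_0^1P(s,y(s,1))\,ds+\int_0^1R(t,x(1,t))\,dt. \tag{2.2}$$

With $H:=\lambda\cdot f+\mu\cdot g$, the adjoint variables satisfy $\lambda_s=-H_x$, $\mu_t=-H_y$, $\lambda(1,t)=R_x$, $\mu(s,1)=P_y$, and $J'(u)v=\iint H_uv$ (see [10]). We call $u$ *stationary* if $H_u=0$. For a control with values in the interior of $U$, this is the necessary condition of [10].

We fix a stationary control $u$ and evaluate all coefficients along it. The first two assumptions below are always in force. The third is used only where stated.

- **A₁:** The data, the control $u$, its state and its adjoint variables are $C^\infty$, and $u(G)$ lies in the interior of $U$.
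- **A₂:** $H_{uu}$ is positive definite on $G$.
- **A₃:** For each $t$, the system $\xi_s=f_x\xi+f_uv$ is controllable on every subinterval of $[0,1]$.

Assumption (A₃) holds, for instance, if $f_u$ has rank $n_1$ everywhere.

For $0\le\sigma<1$, pose the same problem on $G_\sigma:=[\sigma,1]\times[0,1]$, with the inflow $x(\sigma,t)$ of the fixed process. The control $u$ remains stationary. The linearized equations are

$$\xi_s=f_x\xi+f_y\eta+f_uv,\quad \eta_t=g_x\xi+g_y\eta+g_uv,\quad \xi(\sigma,t)=0,\quad\eta(s,0)=0. \tag{2.3}$$

Add $\iint(H-\lambda\cdot x_s-\mu\cdot y_t)=0$ to the cost and differentiate twice. The adjoint equations remove the second variation of the state, leaving

$$Q_\sigma(v)=\iint_{G_\sigma}H''[\xi,\eta,v]\,ds\,dt+\int_0^1R_{xx}[\xi(1,t)]\,dt+\int_\sigma^1P_{yy}[\eta(s,1)]\,ds. \tag{2.4}$$

Here $H''$ is the Hessian in $(x,y,u)$, and brackets denote quadratic forms.

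Let $\mathcal H_\sigma$ be the self-adjoint operator of $Q_\sigma$ on $L_2(G_\sigma)$. Let $i(\sigma)$ be its *index*, the supremum of the dimensions of subspaces on which $Q_\sigma$ is negative definite. We call $\sigma$ *conjugate*, with multiplicity $\dim\ker\mathcal H_\sigma$, if this kernel is nonzero. For $\sigma'<\sigma$, extension by zero makes $Q_\sigma$ a restriction of $Q_{\sigma'}$. Thus the index can only grow as $\sigma$ decreases.

NOTATION. A dot denotes $d/dt$. Unmarked norms and inner products are those of $L_2$. The letters $C,c$ denote positive constants, and $a_j\asymp b_j$ means $c\le a_j/b_j\le C$. To compare operators for different $\sigma$, we identify $L_2(\sigma,1)$ unitarily with $L_2(0,1)$ by an affine change of variable.

We call the lines $t=\text{const}$ *rows* and the lines $s=\text{const}$ *columns*. On a row, the first equation of (2.3) determines $\xi$ from $v,\eta\in L_2(\sigma,1)$. We can therefore define bounded operators $A,B,S$ and bounded self-adjoint operators $N,D$ by

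$$A\eta+Bv:=g_x\xi+g_y\eta+g_uv,$$

$$\langle Nv,v\rangle+2\langle Sv,\eta\rangle+\langle D\eta,\eta\rangle:=\int_\sigma^1H''[\xi,\eta,v]\,ds+R_{xx}[\xi(1)].$$

They are smooth functions of $(\sigma,t)$ in the operator norm. In these terms $\dot\eta=A\eta+Bv$, $\eta(0)=0$, and

$$Q_\sigma(v)=\int_0^1\big(\langle Nv,v\rangle+2\langle Sv,\eta\rangle+\langle D\eta,\eta\rangle\big)\,dt+\langle P_{yy}\eta(1),\eta(1)\rangle. \tag{2.5}$$

The operator $N(\sigma,t)$ is the second variation along the row with $y$ frozen. It is the sum of $H_{uu}$ and an integral operator with bounded kernel. Interchanging the two variables gives the corresponding operator $M(s)$ of a column. Put

$$\rho(\sigma,t):=\min\operatorname{spec}N(\sigma,t),\qquad \chi(s):=\min\operatorname{spec}M(s).$$

Both functions are continuous, and $\rho$ is nondecreasing in $\sigma$. We call $\sigma$ *regular* if $\rho(\sigma,\cdot)>0$ on $[0,1]$ and $\chi>0$ on $[\sigma,1]$.

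## 3. The Jacobi equations

Integration by parts in (2.4) gives

$$\mathcal H_\sigma v=H_{ux}\xi+H_{uy}\eta+H_{uu}v+f_u^T\hat\lambda+g_u^T\hat\mu, \tag{3.1}$$

where

$$\begin{aligned}
-\hat\lambda_s&=f_x^T\hat\lambda+g_x^T\hat\mu+H_{xx}\xi+H_{xy}\eta+H_{xu}v,&\hat\lambda(1,t)&=R_{xx}\xi(1,t),\\
-\hat\mu_t&=f_y^T\hat\lambda+g_y^T\hat\mu+H_{yx}\xi+H_{yy}\eta+H_{yu}v,&\hat\mu(s,1)&=P_{yy}\eta(s,1).
\end{aligned}\tag{3.2}$$

A *row operator* has the form $v\mapsto\int k(s,s',t)v(s',t)\,ds'$ with $k$ bounded and measurable. *Column operators* are defined symmetrically. A *full operator* is an integral operator on $G_\sigma$ with bounded kernel; it is compact on $L_2$ and maps $L_2$ into $L_\infty$. The product of a row operator and a column operator, in either order, is full. So is the product of a full operator with an operator of any of the three kinds.

**LEMMA 3.1.**

(a) *We have $\mathcal H_\sigma=H_{uu}+\mathcal R+\mathcal C+\mathcal E$, where $\mathcal R,\mathcal C,\mathcal E$ are row, column and full operators whose kernels are bounded uniformly in $\sigma$. The operator $\mathcal N:=H_{uu}+\mathcal R$ acts as $N$ on each row, and $\mathcal M:=H_{uu}+\mathcal C$ acts as $M$ on each column.*

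(b) *Let $\Pi$ be a self-adjoint row operator. If $\mathcal N+\Pi\ge c$ and $\mathcal M\ge c$, then $\mathcal H_\sigma+\Pi$ is a compact perturbation of a coercive operator.*

PROOF. (a) Let $\mathcal X$ and $\mathcal Y$ invert $\partial_s-f_x$ and $\partial_t-g_y$ with zero inflow. They are row and column operators, and

$$\xi=\mathcal Xf_uv+\mathcal Xf_y\mathcal Yg_uv+\mathcal T\xi,\qquad\mathcal T:=\mathcal Xf_y\mathcal Yg_x.$$

The operator $\mathcal T$ is of Volterra type in both variables, so the kernel of $\mathcal T^j$ is bounded by $C^j/((j-1)!)^2$. Hence $\xi=\mathcal Xf_uv$ up to a full operator applied to $v$. Likewise $\eta=\mathcal Yg_uv$ up to a full operator.

The analogous statements hold for the outflow values, regarded as functions on $G_\sigma$, as one sees from $\xi(1,t)=\int_\sigma^1(f_x\xi+f_y\eta+f_uv)\,ds$ and its counterpart for $\eta$. Substitute in (2.4). The term containing $H_{xy}$ gives a full operator, and (a) follows.

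(b) After multiplying on both sides by $H_{uu}^{-1/2}$ we may take $H_{uu}=1$. Let $\mathcal B:=(\mathcal N+\Pi)^{1/2}$. Since $\mathcal B-1=(1+\mathcal B)^{-1}(\mathcal R+\Pi)$, the operator $(\mathcal B-1)\mathcal C$ and its adjoint are compact. Thus the coercive operator $\mathcal B\mathcal M\mathcal B$ differs from $\mathcal N+\Pi+\mathcal C$ by a compact operator. ∎

**THEOREM 3.1.**

(a) *If $\rho(\sigma,t)<0$ for some $t$, or $\chi(s)<0$ for some $s\ge\sigma$, then $i(\sigma)=\infty$.*

(b) *If $\sigma$ is regular, then $i(\sigma)<\infty$. If (A₃) also holds, then*

$$i(\sigma)=\sum_{\sigma<\sigma'<1}\dim\ker\mathcal H_{\sigma'}.$$

PROOF. (a) Suppose $\langle N(\sigma,t)e,e\rangle\le-c$ for $t$ in an interval $I$. For scalar $a$ supported in $I$, (2.5) gives

$$Q_\sigma(ae)\le-c\|a\|^2+C\|a\|_{L_1}^2\le(-c+C|I|)\|a\|^2.$$

It suffices to shorten $I$. Columns are treated in the same way.

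(b) By Lemma 3.1(b), the essential spectrum of $\mathcal H_\sigma$ is positive for regular $\sigma$. Hence the index is finite. The min-max values $\Lambda_j(\sigma)$ of $\mathcal H_\sigma$ are continuous and nondecreasing in $\sigma$. They are positive near $\sigma=1$, where $\|\mathcal R\|+\|\mathcal E\|=O(1-\sigma)$. It remains to show that no $\Lambda_j$ vanishes at two regular points $\sigma'<\sigma''$.

If one did, $L_2(G_{\sigma''})$ would contain a $j$-dimensional subspace on which $Q_{\sigma'}\le0$. The negative spectral subspace of $\mathcal H_{\sigma'}$ has dimension less than $j$. Taking a vector of the first subspace orthogonal to the second, we obtain $v\ne0$ with $\mathcal H_{\sigma'}v=0$ and $v=0$ for $s<\sigma''$.

On the strip $\sigma'<s<\sigma''$ we have $\xi=\eta=0$ and $f_u^T\hat\lambda=-g_u^T\hat\mu$. By (A₃), the controllability Gramians on this strip are positive definite, uniformly in $t$. The first equation of (3.2) therefore gives

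$$\sup_{\sigma'\le s\le\sigma''}|\hat\lambda(s,t)|\le C\|\hat\mu(\cdot,t)\|_{L_2(\sigma',\sigma'')}.$$

The second equation and Gronwall's inequality give $\hat\mu=0$, hence $\hat\lambda=0$, on the strip. So $\xi$ and $\hat\lambda$ vanish at $s=\sigma''$.

On a column with $s>\sigma''$, eliminate $\eta$ and $\hat\mu$ from (3.1). This expresses $M(s)v(s,\cdot)$ as a bounded linear function of $(\xi,\hat\lambda)(s,\cdot)$. As $M(s)\ge c$,

$$\|(v,\eta,\hat\mu)(s,\cdot)\|\le C\|(\xi,\hat\lambda)(s,\cdot)\|.$$

Gronwall's inequality in $s$ now gives $\xi=\hat\lambda=0$ and $v=0$, a contradiction. ∎

**THEOREM 3.2.** *Assume (A₃), and let $\bar\sigma\in(0,1)$ be regular and conjugate. Then there are $\sigma^n\to\bar\sigma$ and admissible stationary controls $u^n$ for the problems on $G_{\sigma^n}$ with $0<\|u^n-u\|_{L_\infty}\to0$.*

PROOF. Rescale $G_\sigma$ to $G$. In integral form, the state and adjoint equations are smooth equations in $L_\infty$. Their linearizations are invertible by the Volterra argument of Lemma 3.1. Hence the $L_2$ gradient of the cost at $u+v$ is a smooth $L_\infty$-valued function of $(\sigma,v)\in\mathbb R\times L_\infty$ near $(\bar\sigma,0)$. At $v=0$ it vanishes and has derivative $\mathcal H_\sigma$ in $v$.

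If $v\in L_2$ and $\mathcal Nv$ is bounded, then $\|v(\cdot,t)\|$ is essentially bounded. Consequently $\mathcal Rv$, and then $v$, are bounded. The same holds for $\mathcal M$. Since $\mathcal H_{\bar\sigma}-\mathcal NH_{uu}^{-1}\mathcal M$ is full, $\mathcal H_{\bar\sigma}v\in L_\infty$ implies $v\in L_\infty$. So the finite dimensional space $X:=\ker\mathcal H_{\bar\sigma}$ lies in $L_\infty$, and $\mathcal H_{\bar\sigma}$ is an automorphism of $L_\infty\cap X^\perp$.

Solving the $X^\perp$ component of the stationarity equation reduces the cost to a smooth family of functions on a neighbourhood of $0$ in $X$. Their critical points give stationary controls, and their Hessians at $0$ are the Schur complements of $\mathcal H_\sigma$. The compression of $\mathcal H_\sigma$ to $X^\perp$ is invertible and has constant index near $\bar\sigma$. By Theorem 3.1, the reduced Hessians are therefore nonsingular for nearby $\sigma\ne\bar\sigma$, with different indices on the two sides.

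We finish with the finite dimensional case of the theorem of [8]: if $0$ is a critical point of a smooth family of functions, and is nondegenerate with different indices at the ends of a parameter interval, then nonzero critical points accumulate at $0$ at some parameter in the interval. Apply this to intervals shrinking to $\bar\sigma$. The resulting controls are admissible by (A₁). ∎

## 4. Integral representation of the second variation

Fix $\sigma$ and a closed interval $I\subset[0,1]$. Let $e(t)$ and $p(t)$ be smooth functions from $I$ to $L_2(\sigma,1;\mathbb R^m)$. Define

$$b:=Be,\qquad k:=Se,\qquad \ell:=S^*b-B^*k,$$

$$r:=\langle Db,b\rangle-2\langle k,Ab\rangle+\langle k,\dot b\rangle-\langle\dot k,b\rangle. \tag{4.1}$$

Note that $\langle\ell,e\rangle=0$. For a scalar function $W$ in the Sobolev space $H_0^2(I)$, put $w:=\dot W$ and $v_W:=\dot we+wp$, all extended by zero.

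**LEMMA 4.1.** *We have*

$$\|\mathcal H_\sigma v_W-\dot wNe-w(Np+\ell)\|\le C\|W\|, \tag{4.2}$$

$$Q_\sigma(v_W)=\int_I\Big[\langle Ne,e\rangle\dot w^2+2\langle Ne,p\rangle w\dot w+\big(\langle Np,p\rangle+2\langle\ell,p\rangle+r\big)w^2\Big]dt+O(\|W\|^2). \tag{4.3}$$

*The constants depend only on bounds for $e$, $p$, the operators $A,B,N,S,D,P_{yy}$, and finitely many of their $t$-derivatives.*

PROOF. By (2.5), $\mathcal H_\sigma v=Nv+S^*\eta+B^*\omega$, where

$$-\dot\omega=A^*\omega+D\eta+Sv,\qquad\omega(1)=P_{yy}\eta(1).$$

For $Z:=(\eta,\omega)$, write this as $\dot Z=LZ+Ev$ and $\mathcal H_\sigma v=Nv+TZ$, with $Ev=(Bv,-Sv)$. Put

$$Z_1:=Ee=(b,-k),$$

$$Z_2:=LZ_1-\dot Z_1+Ep=(Ab-\dot b+Bp,\ -Db+A^*k+\dot k-Sp).$$

For $v=v_W$ we then have $Z=wZ_1+WZ_2+Z_3$, where $Z_3$ has the same boundary conditions as $Z$ and

$$\dot Z_3=LZ_3+W(LZ_2-\dot Z_2). \tag{4.4}$$

Solving for the first component forward and the second backward gives $\sup_t\|Z_3\|\le C\|W\|$. Since $TZ_1=\ell$,

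$$\mathcal H_\sigma v_W=\dot wNe+w(Np+\ell)+WTZ_2+TZ_3, \tag{4.5}$$

which proves (4.2).

Let $a(t)$ be a smooth scalar and $Y(t)$ a smooth vector. By (4.4), the derivative of $\langle Z_3,Y\rangle$ has the form $\langle Z_3,Y_1\rangle+a_1W$ with $Y_1,a_1$ smooth. Integration by parts shows in turn that

$$\int aWw,\qquad\int w\langle Z_3,Y\rangle,\qquad\int\dot w\langle Z_3,Y\rangle,\qquad\int a(W\dot w+w^2)$$

are all $O(\|W\|^2)$. Pair (4.5) with $v_W$, and use $\langle\ell,e\rangle=0$ and $\langle TZ_2,e\rangle=-r-\langle\ell,p\rangle$. This gives (4.3). ∎

From now on $\tau:=t-t_0$. We shall use Hardy's inequality

$$\int_IF^2\,dt\le4\int_I\tau^2\dot F^2\,dt,\qquad F\in H^1_0(I), \tag{4.6}$$

which follows from $\int F^2=-2\int\tau F\dot F$.

**THEOREM 4.1.** *Suppose $i(\sigma)<\infty$, as is the case if $u$ is a local minimum in $L_\infty(G_\sigma)$. Let $0<t_0<1$ and $e_0\in\ker N(\sigma,t_0)$. Then there is a smooth $e(t)$ with $e(t_0)=e_0$ and $Ne=O(\tau^2)$. For every such $e$, at $t=t_0$,*

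$$\ell\perp\ker N,\qquad\langle N^+\ell,\ell\rangle-r\le\frac14\alpha,\qquad\text{where }\alpha:=\frac12\frac{d^2}{dt^2}\langle Ne,e\rangle. \tag{4.7}$$

*Here $N^+$ is the inverse of $N$ on $(\ker N)^\perp$.*

PROOF. By Theorem 3.1(a), $N\ge0$ for all $t$. For $e'\in\ker N(\sigma,t_0)$, the function $\langle Ne',e'\rangle$ has a minimum at $t_0$. Polarization gives $\dot Ne_0\perp\ker N$ there. Since $N$ is Fredholm, we can take $e:=e_0-\tau N^+\dot Ne_0$, with the operators evaluated at $t_0$.

Now take any $e$ as in the statement and any constant $p$. Let $r_p$ be the value of $\langle Np,p\rangle+2\langle\ell,p\rangle+r$ at $t_0$. In (4.3), integrate the middle term by parts and apply (4.6) to $W$. For $I=\{|\tau|\le\delta\}$ this gives

$$Q_\sigma(v_W)\le\int_I\big[(\alpha+C\delta)\tau^2\dot w^2+(r_p+C\delta)w^2\big]dt.$$

Suppose $r_p<-\alpha/4$. For small $\delta$, the Euler equation of the right side has a solution $|\tau|^{-1/2}\sin(c\log|\tau|)$. This has infinitely many zeros, so the form has infinite index on $H_0^1(I)$. The functions $w=\dot W$ fill a hyperplane in that space, and hence $i(\sigma)=\infty$.

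It follows that $r_p\ge-\alpha/4$ for every $p$. Letting $p$ range over $\ker N$ gives the first part of (4.7). The choice $p=-N^+\ell$ gives the second. ∎

REMARK. The same condition holds on columns. Its two parts resemble the Goh and Kelley conditions, although $u$ is nonsingular. Theorem 6.1 and the example in Section 6 show that the constant $1/4$ cannot be lowered.

## 5. Reduction to a scalar problem

To bound the index from above we must control all variations, and not only the $v_W$. Fix $\sigma_*\in[0,1)$ and a closed interval $I$, and suppose that:

- $\chi>0$ on $[\sigma_*,1]$;
- $\rho(\sigma_*,t)\ge c$ for $t\notin I$;
- for $t\in I$, the number $\rho(\sigma_*,t)$ is a simple nonnegative eigenvalue, smaller than every eigenvalue of $H_{uu}$ on $G$.

This eigenvalue is isolated. Hence $\rho$ and a unit eigenvector $e$ are smooth for $t\in I$ and $\sigma$ near $\sigma_*$.

For $\delta\ge0$, let $i(\sigma,\delta)$ be the index of $Q_\sigma(v)+\delta\|v\|^2$. Let $(N+\delta)^+$ be the inverse of $N+\delta$ on $e^\perp$. With $\ell$ and $r$ formed from the eigenvector $e$, put

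$$K(\sigma,t,\delta):=\langle(N+\delta)^+\ell,\ell\rangle-r. \tag{5.1}$$

**LEMMA 5.1.** *There is a constant $C$ such that, for all small $\sigma-\sigma_*\ge0$ and $\delta\ge0$, the forms*

$$q_\pm(W):=\int_I\big[(\rho+\delta)\ddot W^2-K\dot W^2\pm CW^2\big]dt,\qquad W\in H_0^2(I),$$

*satisfy $\operatorname{ind}q_+\le i(\sigma,\delta)\le\operatorname{ind}q_-+C$.*

PROOF. Write $Q$ for $Q_\sigma+\delta\|\cdot\|^2$ and for its bilinear form. Apply Lemma 4.1 with $N+\delta$ in place of $N$ and $p:=-(N+\delta)^+\ell$. As $p\perp e$,

$$Q(v_W)=\int_I\big[(\rho+\delta)\ddot W^2-K\dot W^2\big]dt+O(\|W\|^2). \tag{5.2}$$

This proves the first inequality.

Let $\Pi$ project onto $e(t)$ on the rows $t\in I$ and vanish on the other rows. The eigenvalue equation shows that $e$ is bounded, so $\Pi$ is a row operator. At $\sigma_*$ the operator $\mathcal N+\Pi$ is coercive. By Lemma 3.1(b) and norm continuity, there is a fixed self-adjoint operator $\mathcal F$ of finite rank with

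$$\mathcal H_\sigma+\delta+\Pi\ge c-\mathcal F \tag{5.3}$$

for all the parameters considered.

Suppose the function $\langle v(t),e(t)\rangle$ is orthogonal to $1$ and $t$ on $I$. It then equals $\ddot W$ for a unique $W\in H^2_0(I)$, and $v=v_W+v'$ with $\Pi v'=0$. In (4.2) the term in $\dot w$ is a multiple of $e$, and the term in $w$ vanishes. Therefore

$$|Q(v_W,v')|\le C\|W\|\,\|v'\|.$$

If in addition $\mathcal Fv'=0$, then (5.3) gives

$$Q(v)\ge Q(v_W)-2C\|W\|\,\|v'\|+c\|v'\|^2\ge Q(v_W)-C^2c^{-1}\|W\|^2.$$

By (5.2), after enlarging the constant, $Q(v)\ge q_-(W)$ on a subspace of codimension at most $2+\operatorname{rank}\mathcal F$. Since $W$ depends linearly on $v$, the second inequality follows. ∎

**LEMMA 5.2.** *Fix real numbers $\kappa,a,a'$ and $I=\{|\tau|\le\tau_1\}$. Let $h:=(\tau^2+\varepsilon)^{1/2}$, and suppose $|a|h\le1/2$ on $I$ for small $\varepsilon>0$. As $\varepsilon\downarrow0$, the form*

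$$\int_I\big[(1+ah)h^2\dot w^2-(\kappa+a'h)w^2\big]dt,\qquad w\in H_0^1(I),$$

*has index $(\nu/\pi)\log(1/\varepsilon)+O(1)$, where $\nu:=\max(\kappa-\frac14,0)^{1/2}$.*

PROOF. Substitute $\tau=\sqrt\varepsilon\sinh\theta$ and $w=h^{-1/2}\phi$. Then $|\theta|\le\theta_1=\frac12\log(1/\varepsilon)+O(1)$ and $h\le Ce^{|\theta|-\theta_1}$. The form becomes

$$\int\Big[(1+ah)\big(\phi_\theta-\tfrac12\phi\tanh\theta\big)^2-(\kappa+a'h)\phi^2\Big]d\theta.$$

After an integration by parts, this equals

$$\int\Big[(1+ah)\phi_\theta^2+\big(\tfrac14-\kappa+\tfrac14\operatorname{sech}^2\theta+O(h)\big)\phi^2\Big]d\theta.$$

Put $\zeta:=\int_0^\theta(1+ah)^{-1}d\theta$. Since $\int h\,d\theta=2\tau_1$, we have $\zeta=\theta+O(1)$. We arrive at

$$\int\big[\phi_\zeta^2+(\tfrac14-\kappa+V)\phi^2\big]d\zeta$$

on an interval of length $\log(1/\varepsilon)+O(1)$. Here $|V|\le Ce^{-d}$, where $d$ is the distance to the nearest of the two endpoints and the midpoint. By Sturm's theorem, the index is the number of interior zeros of a nonzero solution of the Euler equation that vanishes at the left end.

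If $\kappa>1/4$, the Prüfer angle defined by $\tan\Theta=\nu\phi/\phi_\zeta$ satisfies $\Theta_\zeta=\nu-\nu^{-1}V\sin^2\Theta$. Since $\int|V|\le C$, the formula follows.

If $\kappa\le1/4$, choose $d_0$, independent of $\varepsilon$, so that $|V|\le1/(4d^2)$ for $d\ge d_0$. On each of the four intervals where $d\ge d_0$ and $d$ is monotone, Sturm comparison with $\sqrt d$ allows at most one zero. The remaining intervals have bounded length and bounded potential, so they contain boundedly many zeros. ∎

## 6. The counting law

We say that there is a *fold* at $(\sigma_*,t_0)$, where $0\le\sigma_*<1$ and $0<t_0<1$, if:

- **F₁:** $\chi>0$ on $[\sigma_*,1]$, and $\rho(\sigma_*,t)>0$ for $t\ne t_0$;
- **F₂:** $\rho(\sigma_*,t_0)=0$, and this eigenvalue is simple;
- **F₃:** $\alpha:=\frac12\rho_{tt}(\sigma_*,t_0)>0$ and $\beta:=\rho_\sigma(\sigma_*,t_0)>0$.

The curve $\rho=0$ consists of conjugate points of the individual rows. At a fold, the inflow edge first meets this curve in an ordinary tangency. Define

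$$\kappa:=\frac{K(\sigma_*,t_0,0)}{\alpha}=\frac{\langle N^+\ell,\ell\rangle-r}{\alpha},\qquad\nu:=\max\big(\kappa-\tfrac14,0\big)^{1/2}. \tag{6.1}$$

The number $\kappa$ depends only on the coefficients and their first two $t$-derivatives along the row $t=t_0$.

**THEOREM 6.1.** *Assume (A₁), (A₂), and that there is a fold at $(\sigma_*,t_0)$. Then every $\sigma>\sigma_*$ is regular. For $\sigma\ge\sigma_*$ and $\delta\ge0$,*

$$i(\sigma,\delta)=\frac\nu\pi\log\frac1{\sigma-\sigma_*+\delta}+O(1)\qquad\text{as }\sigma-\sigma_*+\delta\downarrow0. \tag{6.2}$$

*In particular:*

(a) *$i(\sigma_*)$ is finite if and only if $\kappa\le1/4$.*

(b) *If $\kappa>1/4$, the negative eigenvalues of $\mathcal H_{\sigma_*}$, counted with multiplicity, satisfy $-\Lambda_j\asymp e^{-\pi j/\nu}$.*

(c) *Suppose (A₃) holds. If $\kappa\le1/4$, there are finitely many conjugate points in $(\sigma_*,1)$. If $\kappa>1/4$, they form an infinite sequence $\sigma_1\ge\sigma_2\ge\cdots$, counted with multiplicity, and*

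$$\sigma_j-\sigma_*\asymp e^{-\pi j/\nu}.$$

*Stationary controls different from $u$ bifurcate from every one of them.*

PROOF. Put $\varepsilon:=(\beta(\sigma-\sigma_*)+\delta)/\alpha$ and $h:=(\tau^2+\varepsilon)^{1/2}$. Since $\rho_t(\sigma_*,t_0)=0$, Taylor's formula gives, near the fold,

$$\rho+\delta=\alpha h^2(1+O(h)),\qquad K=\alpha\kappa+O(h). \tag{6.3}$$

The first relation, (F₁) and the monotonicity of $\rho$ show that every $\sigma>\sigma_*$ is regular.

Let $a>0$ bound the constant in the first error term. Fix an interval $I$ centred at $t_0$, short enough that the hypotheses of Section 5 hold and that $ah\le1/2$ for small $\varepsilon$. By (4.6), $\int W^2\le4\int\tau^2w^2$, where $w=\dot W$. Hence, for a suitable constant $a'$,

$$q_+(W)\le\alpha\int_I\big[(1+ah)h^2\dot w^2-(\kappa-a'h)w^2\big]dt,$$

$$q_-(W)\ge\alpha\int_I\big[(1-ah)h^2\dot w^2-(\kappa+a'h)w^2\big]dt.$$

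The map $W\mapsto w$ is a bijection of $H^2_0(I)$ onto a hyperplane of $H_0^1(I)$. Lemmas 5.1 and 5.2 now give (6.2).

The number $i(\sigma_*,\delta)$ counts the eigenvalues of $\mathcal H_{\sigma_*}$ below $-\delta$, and it increases to $i(\sigma_*)$ as $\delta\downarrow0$. This proves (a) and (b). Part (c) follows from (6.2) with $\delta=0$ and Theorems 3.1 and 3.2. ∎

The same reduction settles two other natural cases.

**THEOREM 6.2.** *Assume (A₁) and (A₂).*

(a) *Suppose (F₁) and (F₂) hold with $t_0\in\{0,1\}$, and $\rho_t(\sigma_*,t_0)\ne0$. Then $i(\sigma_*)<\infty$.*

(b) *Suppose the coefficients of (2.3)–(2.4) do not depend on $t$ and $\chi>0$ on $[\sigma_*,1]$. Suppose also that $\rho(\sigma_*)=0$ is a simple eigenvalue, with $\beta:=\rho_\sigma(\sigma_*)>0$. Let $K_*$ be the value of (5.1) at $\sigma=\sigma_*$, $\delta=0$. As $\sigma\downarrow\sigma_*$, the index stays bounded if $K_*<0$, while for $K_*>0$*

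$$i(\sigma)=\frac1\pi\Big(\frac{K_*}{\beta(\sigma-\sigma_*)}\Big)^{1/2}+O(1).$$

PROOF. (a) Apply Lemma 5.1 at $\sigma=\sigma_*$, $\delta=0$, on a short interval with endpoint $t_0$. Then

$$q_-(W)\ge\int_I(c|\tau|\dot w^2-Cw^2)\,dt.$$

Impose the single condition that $w$ vanish at a fixed interior point with $4C|\tau|\le c$. Between $t_0$ and this point the form is nonnegative by (4.6). On the rest of $I$ it is a regular Sturm–Liouville form, which has finite index.

(b) Apply Lemma 5.1 with $I=[0,1]$. The space $H_0^2$ has codimension two in $H^2\cap H_0^1$. On the larger space, $q_\pm$ are diagonal in the basis $\sqrt2\sin\pi jt$, with entries

$$\rho(\pi j)^4-K(\pi j)^2\pm C.$$

If $K_*<0$, boundedly many entries are negative. If $K_*>0$, the number of negative entries is $\pi^{-1}(K/\rho)^{1/2}+O(1)$. Finally, $K/\rho=K_*/(\beta(\sigma-\sigma_*))+O(1)$. ∎

EXAMPLE. Let $U=[-1,1]$ and $\gamma\in\mathbb R$. With zero inflow, take

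$$x_s=u,\qquad(y_1)_t=x,\qquad(y_2)_t=\tfrac12(u^2-\gamma y_1^2),$$

$$J(u)=\int_0^1y_2(s,1)\,ds-\int_0^1\big(1-(t-\tfrac12)^2\big)x(1,t)^2\,dt.$$

The control $u=0$ is stationary, with $\lambda=0$ and $\mu=(0,1)$, and (A₁)–(A₃) hold. Here

$$M=1,\qquad\rho=1-2(1-\sigma)\big(1-(t-\tfrac12)^2\big).$$

Thus there is a fold at $(\frac12,\frac12)$, with $\alpha=1$ and $\beta=2$. At the fold $e=\sqrt2$, $A=0$, $S=0$ and $b=(\sqrt2(s-\frac12),0)$. Hence $\ell=0$, $r=-\gamma/12$ and $\kappa=\gamma/12$.

Conjugate points therefore accumulate at $\frac12$ from above exactly when $\gamma>3$. For $\gamma=15$ they satisfy $\sigma_j-\frac12\asymp e^{-\pi j}$. Yet for every $\sigma\ge\frac12$, the control $u=0$ minimizes the Hamiltonian pointwise. It also globally minimizes the cost of every row problem and every column problem, since these costs are $\frac12\langle Nv,v\rangle$ and $\frac12\|v\|^2$.

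REMARK. At a fold, the Jacobian of $(\rho,\rho_t)$ with respect to $(\sigma,t)$ is $2\alpha\beta\ne0$. Hence a fold with $\sigma_*>0$ and $\kappa>1/4$ persists under smooth, $C^2$-small changes of the coefficients of (2.3)–(2.4). The accumulation is thus not an exceptional event.

Theorem 6.1 determines $\sigma_j-\sigma_*$ up to constant factors, and we do not claim that successive ratios converge. For rows with a multiple kernel we have proved the necessary condition of Theorem 4.1 but no counting law. Active control constraints have not been treated.

## References

[1] A. A. Agrachev, "Spectrum of the second variation", arXiv:1807.10527.

[2] A. A. Agrachev and I. Beschastnyi, "Jacobi fields in optimal control I: Morse and Maslov indices", arXiv:1810.02960.

[3] A. A. Agrachev and I. Beschastnyi, "Jacobi fields in optimal control II: One-dimensional variations", arXiv:1811.09217.

[4] S. Albeverio, S. N. Lakaev and Z. I. Muminov, "On the number of eigenvalues of a model operator associated to a system of three-particles on lattices", *Russ. J. Math. Phys.* **14** (2007) 377–387.

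[5] J. Appell, A. S. Kalitvin and P. P. Zabrejko, *Partial integral operators and integro-differential equations* (Marcel Dekker, New York, 2000).

[6] A. V. Arguchintsev, *Optimal control of hyperbolic systems* (Fizmatlit, Moscow, 2007), in Russian.

[7] V. Efimov, "Energy levels arising from resonant two-body forces in a three-body system", *Phys. Lett. B* **33** (1970) 563–564.

[8] P. M. Fitzpatrick, J. Pejsachowicz and L. Recht, "Spectral flow and bifurcation of critical points of strongly-indefinite functionals, Part I. General theory", *J. Funct. Anal.* **162** (1999) 52–95.

[9] B. S. Goh, "Necessary conditions for singular extremals involving multiple control variables", *SIAM J. Control* **4** (1966) 716–731.

[10] M. A. Kazemi, "A gradient technique for an optimal control problem governed by a system of nonlinear first order partial differential equations", *J. Austral. Math. Soc. Ser. B* **36** (1994).

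[11] H. J. Kelley, "A second variation test for singular extremals", *AIAA J.* **2** (1964) 1380–1382.

[12] M. Morse and W. Leighton, "Singular quadratic functionals", *Trans. Amer. Math. Soc.* **40** (1936) 252–286.

[13] S. Smale, "On the Morse index theorem", *J. Math. Mech.* **14** (1965) 1049–1055.

[14] A. V. Sobolev, "The Efimov effect. Discrete spectrum asymptotics", *Comm. Math. Phys.* **156** (1993) 101–126.

[15] V. A. Srochko, *The variational maximum principle and linearization methods in optimal control problems* (Irkutsk University Press, 1989), in Russian.
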